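# A Communication Lower Bound for Distance Matrix Reconstruction from Shared Noisy Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— Drineas et al. bound the mean squared error of reconstructing the distance matrix of $n$ sensors by $O(1/\sqrt n)$, and propose gossip protocols as a next step. We show that, under their noise assumptions, this accuracy requires polynomially many bits of point-to-point communication per sensor. Let the sensors be uniform in any fixed bounded planar region with non-empty interior, and let every pair obtain an unbiased two-valued reading of its squared distance. A protocol that exchanges on average $b\ge1$ bits per sensor then has error $\Omega(b^{-4})$. For Gaussian noise of fixed variance and sensors uniform in a disk, the error is $\Omega(1/(b^4\log n))$. Both bounds allow any number of rounds, and hold *even when the two sensors of a pair share the same reading*. Error $O(1/b)$ is attainable for $b\le n/\ln n$; the exact exponent remains open. Our main tool is a data processing inequality for interactive protocols whose inputs overlap in pairs.**

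## I. Introduction

Drineas et al. [1] showed that noisy and incomplete measurements suffice to reconstruct the squared distances in a sensor network. Their algorithm, SVD-RECONSTRUCT, runs on a machine that holds all the measurements. Among the directions they leave open is a gossip version with guarantees on running time and message size. Since gossip computes averages to inverse polynomial accuracy in logarithmically many rounds, one might hope for a similar cost here.

This paper shows that no such protocol exists. With noise that [1] permits, a mean squared error of $\delta$ costs $\Omega(\delta^{-1/4})$ bits per sensor, although $O(\log(1/\delta))$ bits describe a position to that accuracy. The guarantee of [1] therefore costs $\Omega(n^{1/8})$ bits per sensor. The hard instances are uniform deployments, including those in the square and corridor shapes used in [1].

The main difficulty is that the two sensors of a pair may both know their measurement. Every reading of a sensor is then also known to the rest of the network, so we cannot argue that information must cross a cut. We instead prove a general inequality. Suppose that hidden variables change the likelihood of each reading by a factor within $1\pm\rho$, and that from the viewpoint of a single sensor these changes are independent and unbiased. Then each communicated bit reveals at most $5\sqrt\rho$ bits about the hidden variables.

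Section III sets up the model and Section IV gives a simple protocol as a benchmark. Section V proves the inequality (Theorem 2) and the lower bound (Theorem 3). Section VI discusses their scope.

## II. Related Work

Zhang, Liu and Lei [2] improved the mean squared error bound of SVD-RECONSTRUCT to order $1/(np)$, for shared Gaussian readings detected with probability $p\ge(\log n)/n$. Kempe and McSherry [3] gave a decentralized spectral algorithm. Korada, Montanari and Oh [4] studied gossip among nodes that each hold one row of a symmetric matrix, with positioning as their running example. Their eigenvector error scales as the inverse square root of the communication per node, and they ask whether a better scaling is possible. Our benchmark protocol combines known ideas, namely row-wise sketching [5] and one-bit Gaussian measurements [6].

The closest lower bounds are strong data processing inequalities. Braverman et al. [7] treat many parties whose inputs are independent given the parameter. Hadar et al. [8] show that two parties need $\Omega(\rho^{-2})$ bits to estimate a correlation to within $\rho$. The same phenomenon underlies our result, but neither theorem covers many parties with shared inputs. The worst-case bounds for distributed PCA in [9] also concern inputs that are not shared.

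Sharing can help a great deal, as the graph sketches of Ahn, Guha and McGregor [10] show. Lower bounds in its presence typically reduce from a problem with two or three parties [11], or restrict the number of rounds [12]. We know of no earlier bound for distance reconstruction that is polynomial in the accuracy and allows both shared readings and unrestricted interaction.

We borrow three techniques. Hypercontractivity was applied to communication over correlated sources in [13]. Choosing an erasure rate by pigeonhole follows the pinning arguments of [14], [15]. Lemma 2 is a standard relative of Shearer's inequality [16].

## III. Reconstruction with Limited Communication

### A. Problem Statement

Let $\mathcal R$ be a measurable subset of the unit disk with non-empty interior and centroid at the origin. Any bounded region with non-empty interior takes this form after translation and scaling. The positions $\mathbf x_1,\dots,\mathbf x_n$, $n\ge2$, are independent and uniform in $\mathcal R$, and $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2\in[0,4]$.

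Sensor $i$ holds a row of readings $\mathbf y_i=(y_{ij})_{j\ne i}$. The readings are *shared* if $y_{ij}$ and $y_{ji}$ are one and the same reading, and *private* if they are two readings. All statements and proofs below apply to both cases. Distinct readings are independent given the positions. We consider two kinds.

*Two-valued readings.* Here $y_{ij}\in\{-1,1\}$ has mean $(D_{ij}-2)/4$, as for a dithered one-bit quantizer. Thus $2+4y_{ij}$ equals $D_{ij}$ plus zero mean noise of variance at most 16.

*Gaussian readings.* Here $y_{ij}$ is $\mathbf f(D_{ij})$ plus a standard Gaussian vector in $\mathbb R^2$, where $\mathbf f(D)=(D/\sigma,h(D))$ is a known function with Lipschitz constant $\Lambda$. The first coordinate measures $D_{ij}$ with noise variance $\sigma^2$. The second models signal strength. For $h=0$ we have $\Lambda=1/\sigma$.

Measuring all pairs only strengthens a lower bound, since a protocol may discard readings. Discarding at random gives any fixed detection probabilities $p_{ij}$. Discarding Gaussian readings whose second coordinate is negative gives detection probabilities that vary continuously with distance.

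The error of an estimate $\hat{\mathbf D}$ is
$$\mathrm{err}=\frac1{n^2}\,\mathbf E\,\|\hat{\mathbf D}-\mathbf D\|_F^2 .$$

**Notation.** Entropy $H$, mutual information $I$ and $\log$ are in base 2. The letter $e$ indexes readings. For a vector $\xi$ and a set $E$, $\xi_E=(\xi_j)_{j\in E}$.

### B. Protocols

We give the network a base station with no input, unlimited computing power, and a private two-way channel to every sensor. The conversation with sensor $i$ follows a finite binary tree. At some vertices the sensor sends a bit that depends on $\mathbf y_i$. At the others the station sends a bit that depends on all conversations so far. The station decides which conversation advances, until each has reached a leaf $\Pi_i$. It then computes $\hat{\mathbf D}$ from the transcript $\Pi=(\Pi_1,\dots,\Pi_n)$.

Let $|\Pi_i|$ be the depth of the leaf and $b_i=\mathbf E|\Pi_i|$. The *load* is $b=\frac1n\sum_ib_i$. It counts bits in both directions. Kraft's inequality gives $H(\Pi_i)\le b_i$. A randomized protocol is a distribution over deterministic ones; its coins are public, free, and included in the transcript.

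This model contains gossip. Consider $r$ rounds, each with $O(n)$ point-to-point messages of at most $m$ bits, after which $\hat{\mathbf D}$ is determined by $O(\log n)$ bits at each sensor, such as its coordinates. The station can relay every message with its address and collect the outputs. The load is $O(r(m+\log n))$.

For a leaf $\lambda$ in the tree of sensor $i$, let $A_\lambda$ be the set of rows consistent with the sensor's bits on the path to $\lambda$. We always have $\mathbf y_i\in A_{\Pi_i}$. Conversely, suppose that a transcript $\pi$ can occur, and run the protocol on any rows $\mathbf y'_i\in A_{\pi_i}$. The transcript is again $\pi$, *even if these rows disagree on shared readings*.

### C. Assumptions of the General Inequality

Let $\mathbf t$ be a hidden variable with finitely many values, and let $\mathbf C$ be side information used only in the analysis. Given $(\mathbf C,\mathbf t)$, the readings are independent with laws $P_e$. These laws are random, since they depend on $(\mathbf C,\mathbf t)$.

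*Condition 1:* There are laws $Q_e$, determined by $\mathbf C$, such that $|dP_e/dQ_e-1|\le\rho$, where $\rho>0$.

In words, a single reading says little about $\mathbf t$.

*Condition 2:* For each $i$ there is a function $\mathbf K_i$ of $(\mathbf C,\mathbf t)$ such that, given $\mathbf K_i$, the laws $P_{ij}$, $j\ne i$, are independent, and $\mathbf E[P_{ij}\mid\mathbf K_i]=Q_{ij}$.

In particular, $\mathbf K_i$ determines the $Q_{ij}$, and given $\mathbf K_i$ the row $\mathbf y_i$ has law $\prod_jQ_{ij}$. The signal cancels within each row, although the rows together may determine $\mathbf t$.

## IV. SKETCH-RECONSTRUCT

We first record what is achievable in the setting of [1]. The positions are arbitrary points of the unit disk. Each reading is detected independently with a known probability $p_{ij}\ge p_\epsilon$, and equals $D_{ij}$ plus independent zero mean noise of variance at most $\sigma^2$. Put $v=(16+\sigma^2)/p_\epsilon$ and $M=\sqrt{6nv}$. Let $\mathbf g_{il}\in\mathbb R^{n+1}$ be public independent standard Gaussian vectors.

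**Algorithm SKETCH-RECONSTRUCT**

1) Sensor $i$ lets $s_{ij}$ be its reading divided by $p_{ij}$, or 0 if there is none. It sets $T_{ij}=s_{ij}$ if $s_{ij}^2\le vb$, and $T_{ij}=0$ otherwise.
2) It appends one coordinate to its row of $\mathbf T$ to obtain a vector $\mathbf a_i$ of norm $M$. If the row is too long, $\mathbf a_i$ is any vector of norm $M$.
3) It sends the bits $z_{il}=\operatorname{sign}(\mathbf a_i^T\mathbf g_{il})$, $l=1,\dots,b$.
4) The station forms the rows $\hat{\mathbf a}_i=\frac Mb\sqrt{\pi/2}\sum_lz_{il}\mathbf g_{il}$ and deletes the last column. It returns the best rank 4 approximation, with entries clipped to $[0,4]$.

*Theorem 1:* For integers $1\le b\le n/\ln n$, SKETCH-RECONSTRUCT has load $b$ and error $O(v/b)$.

The proof is in the Appendix. For constant $v$, a load of $O(\sqrt n)$ thus attains the accuracy of [1].

## V. Analysis of Arbitrary Protocols

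### A. Three Tools

The following lemmas are proved in the Appendix. The first bounds what a protocol gains by selecting a leaf adaptively.

*Lemma 1:* Suppose that $Z_\lambda\ge0$ and $\mathbf EZ_\lambda\le1$ for every leaf $\lambda$ of sensor $i$. Then $\mathbf E\log Z_{\Pi_i}\le b_i$.

*Lemma 2:* Let $\xi_1,\dots,\xi_m$ be independent. Let $E$ be a random set, independent of $(\xi,Z)$, with $\Pr[j\in E]\le\alpha$ for all $j$. Then $I(\xi_E;Z\mid E)\le\alpha I(\xi;Z)$.

*Lemma 3:* Let $(\xi_j,\zeta_j)$, $j=1,\dots,m$, be independent pairs. Suppose that each pair has a density in $[1-\rho,1+\rho]$ with respect to the product of its marginals, where $0<\rho<1$. Then for every measurable set $A$,
$$\mathbf E\left[\Pr[\zeta\in A\mid\xi]^{1/\rho}\right]\le\Pr[\zeta\in A]^{(1-\rho)/\rho}.$$

### B. The Information in a Transcript

Assume Conditions 1 and 2 with $\rho\le1/4$, and fix a deterministic protocol.

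We compare two ways of removing readings. Erasing a suitable $\rho$ fraction of them destroys all information about $\mathbf t$. Setting aside a few sensors leaves each remaining sensor with readings that no other remaining sensor holds. Within one row, both operations look like random erasures. Their effect is therefore governed by one bounded function of the erasure rate, which must be nearly flat somewhere.

Put $\alpha=2\rho/(1+\rho)$ and
$$k_e=\frac{1-\rho}{(dP_e/dQ_e)(y_e)}\in[1-\alpha,1].$$
Let $U_e$ be uniform on $[0,1]$, independently of everything else. Call $e$ *kept* if $U_e\le k_e$, and *safe* if $U_e\le1-\alpha$. Safe readings are kept, and safety is independent of the data.

Let $w_e=y_e$ if $e$ is kept, and $w_e={?}$ otherwise. For every measurable set $B$,
$$\Pr[e\text{ kept},\ y_e\in B\mid\mathbf C,\mathbf t]=(1-\rho)Q_e(B).\tag{1}$$
Hence the family $(w_e)$ is independent of $\mathbf t$ given $\mathbf C$. For a set $S$ of sensors, let $Y_S$ and $W_S$ list the $y_{ij}$ and the $w_{ij}$ with $i,j\in S$.

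*Lemma 4:* For every fixed $S$,
$$I(\mathbf t;\Pi\mid\mathbf C)\le H(\Pi\mid\mathbf C,W_S)-H(\Pi\mid\mathbf C,\mathbf t,Y_S).$$

*Proof:* By the independence just noted, and then by data processing,
$$I(\Pi;W_S\mid\mathbf C)\le I(\Pi,\mathbf t;W_S\mid\mathbf C)=I(\Pi;W_S\mid\mathbf C,\mathbf t)\le I(\Pi;Y_S\mid\mathbf C,\mathbf t).$$
Write the two ends as differences of entropies of $\Pi$ and rearrange. $\diamond$

For a set $A$ of rows and a set $J$ of sensors other than $i$, define $\psi_i(A,J)$ as follows. Retain the entries $y_{ij}$ with $j\in J$, redraw the others independently from the $Q_{ij}$, and take the probability that the resulting row lies in $A$. By Condition 2, for fixed $A$ and $J$,
$$\psi_i(A,J)=\Pr[\mathbf y_i\in A\mid\mathbf K_i,(\mathbf y_i)_J].$$
Lemma 1 with $Z_\lambda=\mathbf 1\{\mathbf y_i\in A_\lambda\}/\psi_i(A_\lambda,J)$, where $0/0=0$, gives
$$0\le\mathbf E[-\log\psi_i(A_{\Pi_i},J)]\le b_i.\tag{2}$$
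Let $F_i(\gamma)\in[0,b_i]$ be the average of this expectation over a random $J$ that contains each $j\ne i$ independently with probability $\gamma$.

In the next two lemmas, $S$ contains each sensor independently with probability $\gamma$, and is independent of everything else.

*Lemma 5:*
$$\mathbf E_S\,H(\Pi\mid\mathbf C,\mathbf t,Y_S)\ge\gamma\sum_i\big(F_i(\gamma)-2\rho b_i\big).$$

*Proof:* Fix $S$. For $i\in S$ let $\phi_i(A)=\Pr[\mathbf y_i\in A\mid\mathbf C,\mathbf t,Y_S]$. The readings $y_{ij}$ with $i\in S$ and $j\notin S$ are all distinct. The rows of the sensors in $S$ are therefore independent given $(\mathbf C,\mathbf t,Y_S)$, and a transcript $\pi$ has conditional probability at most $\prod_{i\in S}\phi_i(A_{\pi_i})$. Thus
$$H(\Pi\mid\mathbf C,\mathbf t,Y_S)\ge\sum_{i\in S}\mathbf E[-\log\phi_i(A_{\Pi_i})].$$

Fix $i\in S$, put $J=S\setminus\{i\}$, and condition on $\mathbf K_i$ and $(\mathbf y_i)_J$. By Condition 2, the pairs $(P_{ij},y_{ij})$, $j\notin S$, are independent. Each has density $(dP_{ij}/dQ_{ij})(y_{ij})$ with respect to the product of its marginals. Moreover, $\phi_i(A)$ is the probability of $\mathbf y_i\in A$ given the first members of these pairs. By Lemma 3,
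$$Z_\lambda=\left(\phi_i(A_\lambda)\big/\psi_i(A_\lambda,J)^{1-\rho}\right)^{1/\rho}$$
has mean at most 1. Lemma 1 and (2) give
$$\begin{aligned}\mathbf E[-\log\phi_i(A_{\Pi_i})]&\ge(1-\rho)\,\mathbf E[-\log\psi_i(A_{\Pi_i},J)]-\rho b_i\\&\ge\mathbf E[-\log\psi_i(A_{\Pi_i},J)]-2\rho b_i.\end{aligned}$$
Sum over $i\in S$ and average over $S$. $\diamond$

*Lemma 6:*
$$\mathbf E_S\,H(\Pi\mid\mathbf C,W_S)\le(1-\gamma)nb+\gamma\sum_i\big(F_i((1-\alpha)\gamma)+\alpha b_i\big).$$

*Proof:* Fix $S$. For $i\in S$, let $N_i$ be the set of $j\in S\setminus\{i\}$ for which $y_{ij}$ is kept, and $J_i\subseteq N_i$ the set for which it is safe. Let $\mu_i$ be the law of a subset of $N_i$ that retains each element independently with probability $1/(1+\rho)$.

*Step 1: a mock run.* Using only $(\mathbf C,W_S)$, run the protocol as follows. Sensors outside $S$ answer with fair coins. Each $i\in S$ independently draws $J$ from $\mu_i$, retains the entries $y_{ij}$ with $j\in J$, and draws the rest of its row from the $Q_{ij}$. Let $\nu$ be the law of the resulting transcript. By the last paragraph of Section III-B,
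$$\nu(\Pi)\ge\prod_{i\notin S}2^{-|\Pi_i|}\prod_{i\in S}q_i,\qquad q_i=\sum_J\mu_i(J)\,\psi_i(A_{\Pi_i},J).$$
Entropy is at most cross entropy, so
$$H(\Pi\mid\mathbf C,W_S)\le\sum_{i\notin S}b_i+\sum_{i\in S}\mathbf E[-\log q_i].\tag{3}$$

*Step 2: comparison with the safe set.* Fix $i\in S$ and let $V=(\mathbf K_i,\mathbf y_i,N_i)$. Given $\mathbf K_i$, the triples $(P_{ij},y_{ij},U_{ij})$ are independent over $j$. They remain independent given $V$, which reveals a separate function of each triple.

Given $\mathbf K_i$ and $y_{ij}$, the reading is safe with probability $1-\alpha$. By (1) and Condition 2, it is kept with probability $1-\rho$. Since $(1-\alpha)/(1-\rho)=1/(1+\rho)$, the law of $J_i$ given $V$ is exactly $\mu_i$.

Let $\mu_i'$ be the law of $J_i$ given $(V,\Pi_i)$. Jensen's inequality gives
$$-\log q_i\le\sum_J\mu_i'(J)\left(-\log\psi_i(A_{\Pi_i},J)+\log\frac{\mu_i'(J)}{\mu_i(J)}\right).$$
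For each $J$, the number $\psi_i(A_{\Pi_i},J)$ is determined by $(V,\Pi_i)$. Taking expectations,
$$\mathbf E[-\log q_i]\le\mathbf E[-\log\psi_i(A_{\Pi_i},J_i)]+I(J_i;\Pi_i\mid V).\tag{4}$$

*Step 3: the information term.* Condition on $\mathbf C$, $\mathbf t$, all readings and $N_i$. These determine $V$ and $\Pi_i$. Each $j\in N_i$ is then unsafe independently, with probability
$$\beta_j=1-(1-\alpha)/k_{ij}\le\alpha.$$
So we may generate $J_i$ in two stages. First choose a set $E$ containing each $j$ independently with probability $\alpha$. Then declare each $j\in E\cap N_i$ unsafe with probability $\beta_j/\alpha$.

This uses only $V$, $E$, $\beta_E$ and fresh coins. Given $V$, the $\beta_j$ are independent, being functions of separate triples. Data processing and Lemma 2 give
$$I(J_i;\Pi_i\mid V)\le I(\beta_E;\Pi_i\mid V,E)\le\alpha H(\Pi_i)\le\alpha b_i.\tag{5}$$

Finally, average (3)–(5) over $S$. Given $i\in S$, the set $J_i$ contains each $j\neq i$ independently with probability $(1-\alpha)\gamma$, and is independent of $\mathbf C$, $\mathbf t$ and the readings. The first term on the right of (4) thus averages to $F_i((1-\alpha)\gamma)$. $\diamond$

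*Theorem 2:* Under Conditions 1 and 2, with shared or private readings, every protocol of load $b$ satisfies
$$I(\mathbf t;\Pi\mid\mathbf C)\le5\sqrt\rho\;nb.$$

*Proof:* The bound is linear in $b$, so we may fix the coins. For $\rho>1/4$ it follows from $H(\Pi)\le nb$. Otherwise let $F=\sum_iF_i$, which takes values in $[0,nb]$. Lemmas 4–6 give, for every $\gamma\in[0,1]$,
$$I(\mathbf t;\Pi\mid\mathbf C)\le(1-\gamma+\alpha+2\rho)\,nb+\gamma\big(F((1-\alpha)\gamma)-F(\gamma)\big).$$
Consider $\gamma=(1-\alpha)^k$ for the integers $0\le k<\lceil\alpha^{-1/2}\rceil$. The differences $F((1-\alpha)\gamma)-F(\gamma)$ telescope to at most $nb$, so one of them is at most $\sqrt\alpha\,nb$. For that $k$ we also have $1-\gamma\le k\alpha\le\sqrt\alpha$. Since $\alpha\le2\rho$, the total is at most $(2\sqrt{2\rho}+4\rho)nb\le5\sqrt\rho\,nb$. $\diamond$

### C. From Information to Reconstruction Error

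We hide one sign in the position of each sensor. Fix a small angle $\eta>0$. Draw $\mathbf x_i$ and a fair sign $t_i$, and rotate $\mathbf x_i$ about the origin by $-t_i\eta$.

- If the image lies in $\mathcal R$, call it $\mathbf x_i^{-t_i}$ and put $\mathbf x_i^{t_i}=\mathbf x_i$.
- Otherwise put $\mathbf x_i^+=\mathbf x_i^-=\mathbf x_i$ and replace $t_i$ by a fresh fair sign.

Let $c_i=(\mathbf x_i^-,\mathbf x_i^+)$. Rotations preserve area, so $t_i$ is a fair sign independent of $c_i$. Also $\mathbf x_i=\mathbf x_i^{t_i}$, the two candidates have the same norm, and they are at most $\eta$ apart. The side information $\mathbf C$ will consist of $c_1,\dots,c_n$ and possibly some independent coins.

*Lemma 7:* There is $\kappa\in(0,1)$, depending only on $\mathcal R$, with the following property. If $\eta\le\kappa$ and $I(\mathbf t;\Pi\mid\mathbf C)\le\kappa^2n/16$, then $\mathrm{err}\ge\kappa^3\eta^2/8$.

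The proof, given in the Appendix, does not depend on the law of the readings. We can now prove the lower bound.

*Theorem 3:* Consider any protocol of load at most $b$, where $b\ge1$, with shared or private readings.

(a) For two-valued readings and any region $\mathcal R$ as in Section III-A, there is $c>0$, depending only on $\mathcal R$, such that
$$\mathrm{err}\ge c/b^4.$$

(b) For Gaussian readings and $\mathcal R$ the unit disk, there is an absolute constant $c>0$ such that
$$\mathrm{err}\ge c\,\min\left\{1,\frac1{\Lambda^2b^4\log n}\right\}.$$

*Proof of (a):* Take $\eta=(\kappa^2/(80b))^2\le\kappa$. Let $\bar{\mathbf x}_i=(\mathbf x_i^++\mathbf x_i^-)/2$ and
$$\bar D_{ij}=\mathbf E[D_{ij}\mid c_i,c_j]=\|\mathbf x_i\|^2+\|\mathbf x_j\|^2-2\bar{\mathbf x}_i^T\bar{\mathbf x}_j\in[0,4],$$
$$\delta_{ij}=(D_{ij}-\bar D_{ij})/2=\bar{\mathbf x}_i^T\bar{\mathbf x}_j-\mathbf x_i^T\mathbf x_j.$$
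Since $\|\mathbf x_i-\bar{\mathbf x}_i\|\le\eta/2$, we have $|\delta_{ij}|\le\eta$.

Generate each reading by first tossing a fair coin. On heads, $y_e$ is a sign with mean $(\bar D_e-2)/2$. On tails, it is a sign with mean $\delta_e$. The overall mean is $(D_e-2)/4$, as required.

Include these coins in $\mathbf C$. Let $Q_e=P_e$ on heads, and let $Q_e$ be uniform on tails. Condition 1 holds with $\rho=\eta$.

Let $\mathbf K_i$ consist of the coins, $c_i$, $t_i$, and those $c_j$ for which the coin of $y_{ij}$ shows heads. Given $\mathbf K_i$, the laws $P_{ij}$ with heads are fixed. Those with tails are functions of the independent pairs $(c_j,t_j)$. For these, $\mathbf E[\delta_{ij}\mid\mathbf K_i]=0$, because $\mathbf E\bar{\mathbf x}_j=\mathbf E\mathbf x_j=\mathbf 0$. Hence Condition 2 holds.

Theorem 2 gives $I(\mathbf t;\Pi\mid\mathbf C)\le5\sqrt\eta\,nb=\kappa^2n/16$, and Lemma 7 completes the proof.

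*Proof of (b):* In the disk, $\mathbf x_i$ has polar coordinates $(r_i,\theta_i+t_i\eta/2)$. Here $r_i$, $\theta_i$ and $t_i$ are independent, $\theta_i$ is uniform, and $c_i$ amounts to $(r_i,\theta_i)$. Let $\mathbf C=(c_1,\dots,c_n)$ and
$$\tau=1+\sqrt{2\ln(2n^2)},\qquad\eta=\min\left\{\kappa,\ \frac{(\kappa^2/(160b))^2}{16\Lambda\tau}\right\}.$$
Let $D^0_{ij}$ be the squared distance between the points with polar coordinates $(r_i,\theta_i)$ and $(r_j,\theta_j)$. Then $|D_e-D_e^0|\le2\eta$, so $\|\mathbf f(D_e)-\mathbf f(D_e^0)\|\le2\Lambda\eta\le1$.

We first remove the Gaussian tails. Keep the law of $(\mathbf C,\mathbf t)$, but condition each $y_e$ to lie within distance $\tau$ of $\mathbf f(D_e^0)$. Given $(\mathbf C,\mathbf t)$, an original reading violates this with probability at most $e^{-(\tau-1)^2/2}=1/(2n^2)$. The new experiment therefore has density at most 2 with respect to the original one. Its load is at most $2b$, and its error is at most twice the original error. It suffices to bound the new error from below.

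In terms of $\mathbf z=y_e-\mathbf f(D_e^0)$, the new law $P_e$ has density proportional to $\exp(-\|\mathbf z\|^2/2+\mathbf z^T\mathbf m)$ on $\|\mathbf z\|\le\tau$, where $\|\mathbf m\|\le2\Lambda\eta$. The ratio of two such normalized densities is at most $e^{8\Lambda\eta\tau}$. Let $Q_e=\mathbf E[P_e\mid\mathbf C]$. Since $8\Lambda\eta\tau\le1$, Condition 1 holds with $\rho=16\Lambda\eta\tau$.

For Condition 2, fix $i$ and write $\theta_j-\theta_i\equiv u_j\varphi_j\pmod{2\pi}$, with $\varphi_j\in[0,\pi]$ and $u_j=\pm1$. Then
$$D_{ij}=r_i^2+r_j^2-2r_ir_j\cos(\varphi_j+\omega_j\eta),\qquad\omega_j=u_j(t_j-t_i)/2,$$
and $P_{ij}$ is a function of $(r_i,r_j,\varphi_j,\omega_j)$. Let $\mathbf K_i$ consist of $t_i$, all radii and all $\varphi_j$. Given $\mathbf K_i$, the $u_j$ and $t_j$, $j\ne i$, are independent fair signs. So the $\omega_j$ are independent, and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. This is also the law of $\omega_j$ given $\mathbf C$. Hence $\mathbf E[P_{ij}\mid\mathbf K_i]=Q_{ij}$.

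Theorem 2 gives $I(\mathbf t;\Pi\mid\mathbf C)\le10\sqrt\rho\,nb\le\kappa^2n/16$. Lemma 7 completes the proof, since $\tau^2=O(\log n)$. $\diamond$

*Corollary 1:* In the setting of Theorem 3(a), a gossip protocol as in Section III-B needs $r(m+\log n)=\Omega(n^{1/8})$ to reach error $O(1/\sqrt n)$, and $r(m+\log n)=\Omega(n^{1/4})$ to reach error $O(1/n)$. In the setting of Theorem 3(b) with fixed $\Lambda$, the same bounds hold after division by $(\log n)^{1/4}$.

## VI. Discussion

The guarantee of [1] is stated for every bounded configuration and all zero mean noise of bounded variance, with probability $1-1/(2n)$. Clipping the estimate to $[0,4]$ turns it into a bound on the expected error. Corollary 1 therefore applies to any gossip protocol of the above form that retains this guarantee.

Theorem 2 is not specific to distances. Give $n$ vertices independent fair signs $t_i$, join $i$ and $j$ with probability $p(1+\rho t_it_j)$, where $p\le1/2$, and let each vertex know its neighbors. This is the two-community block model. Both conditions hold with trivial $\mathbf C$, $\mathbf K_i=t_i$ and $Q_e=\mathrm{Bernoulli}(p)$. Learning $\Omega(n)$ bits about the communities thus takes $\Omega(n/\sqrt\rho)$ bits of communication, in any number of rounds. For $\rho=\Theta(1/\sqrt n)$ this is $\Omega(n^{5/4})$.

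Our bounds have three limits. First, a bit is charged once for each recipient, so they do not apply to a medium with free broadcast. Second, the Gaussian bound uses the symmetry of the disk; in other regions the histogram of a sensor's own readings can depend on its angle. Third, we do not cover detection probabilities that jump at a fixed radius, as in the experiments of [1].

## VII. Conclusions and Future Work

Under the noise assumptions of [1], the point-to-point communication needed for distance matrix reconstruction is polynomial in the accuracy, whether or not readings are shared. For two-valued readings, the load needed for error $O(1/\sqrt n)$ lies between $\Omega(n^{1/8})$ and $O(n^{1/2})$. Three questions remain. *(i)* What is the exact exponent? Replacing $\sqrt\rho$ by $\rho^2$ in Theorem 2 would match Theorem 1. *(ii)* Can shared readings ever save a polynomial factor over private ones in this problem? *(iii)* What is the trade-off under a sharp detection radius?

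## Appendix

**Proof of Theorem 1:** We have $\mathbf Es_{ij}=D_{ij}$ and $\mathbf Es_{ij}^2\le v$. Truncation changes each mean by at most $v/\sqrt{vb}$, so $\|\mathbf E\mathbf T-\mathbf D\|_2^2\le n^2v/b$.

We use the matrix Bernstein inequality [17]. Let $\mathbf Z$ be a sum of independent centered $n\times n$ matrices of norm at most $L$, with $\|\mathbf E\mathbf Z\mathbf Z^T\|_2,\|\mathbf E\mathbf Z^T\mathbf Z\|_2\le w$. Then
$$\Pr[\|\mathbf Z\|_2\ge s]\le2n\exp\left(-\frac{s^2}{2w+2Ls/3}\right).$$
Apply this to the upper and lower triangles of $\mathbf T-\mathbf E\mathbf T$ separately, with $w=nv$ and $L=2\sqrt{vb}$. Integrating the tail and using $b\le n/\ln n$,
$$\mathbf E\|\mathbf T-\mathbf E\mathbf T\|_2^2=O(nv\log n+vb\log^2n)=O(n^2v/b).$$

Within a row, the $T_{ij}^2/(vb)$ are independent, lie in $[0,1]$, and have total mean at most $n/b$. By the Chernoff bound, the row has norm above $M$ with probability at most $2^{-6n/b}\le n^{-4}$. Because of clipping, the event that some row is too long contributes at most $16n^{-3}$ to the error.

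Now condition on the readings. For a standard Gaussian vector $\mathbf g$,
$$\mathbf E[\operatorname{sign}(\mathbf a^T\mathbf g)\,\mathbf g]=\sqrt{2/\pi}\;\mathbf a/\|\mathbf a\|,$$
so $\mathbf E\hat{\mathbf a}_i=\mathbf a_i$. Let $\mathbf N$ have rows $\hat{\mathbf a}_i-\mathbf a_i$. For unit vectors $\mathbf u,\mathbf u'$, the number $\mathbf u^T\mathbf N\mathbf u'$ is a sum of $nb$ independent centered sub-Gaussian terms, with total variance proxy $O(M^2/b)$. A union bound over $\frac14$-nets of the two spheres, which need at most $9^{2n+1}$ pairs, gives $\mathbf E\|\mathbf N\|_2^2=O(nM^2/b)=O(n^2v/b)$.

Let $\hat{\mathbf T}$ be the station's $n\times n$ matrix and $\hat{\mathbf T}_4$ its best rank 4 approximation. If no row is too long, $\|\hat{\mathbf T}-\mathbf T\|_2\le\|\mathbf N\|_2$. Since $\mathbf D$ has rank at most 4 [1, Lemma 1],
$$\|\hat{\mathbf T}_4-\mathbf D\|_F^2\le8\|\hat{\mathbf T}_4-\mathbf D\|_2^2\le32\|\hat{\mathbf T}-\mathbf D\|_2^2.$$
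Clipping does not increase the left side. The three spectral norm bounds finish the proof. $\diamond$

**Proof of Lemma 1:** By Kraft's inequality,
$$\mathbf E\big[2^{-|\Pi_i|}Z_{\Pi_i}\big]\le\sum_\lambda2^{-|\lambda|}\,\mathbf EZ_\lambda\le1.$$
Take logarithms and apply Jensen's inequality. $\diamond$

**Proof of Lemma 2:** For a fixed set $B\subseteq\{1,\dots,j-1\}$, independence gives
$$I(\xi_j;Z\mid\xi_B)=I(\xi_j;Z,\xi_B)\le I(\xi_j;Z,\xi_{<j})=I(\xi_j;Z\mid\xi_{<j}).$$
By the chain rule, $I(\xi_E;Z)\le\sum_{j\in E}I(\xi_j;Z\mid\xi_{<j})$ for each fixed $E$. Average over $E$ and use the chain rule again. $\diamond$

**Proof of Lemma 3:** Let $s=1/(1-\rho)$. We claim that for bounded $f,g\ge0$,
$$\mathbf E[f(\xi)g(\zeta)]\le\|f\|_s\|g\|_s.\tag{6}$$
First take one pair, with density $1+\Delta$. Normalize so that $\mathbf Ef=\mathbf Eg=1$, and let $u=\mathbf E|f-1|$ and $u'=\mathbf E|g-1|$. The function $\Delta$ has mean zero in each variable. Integrating against the product of the marginals,
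$$\mathbf E[fg]=1+\iint(f-1)(g-1)\Delta\le1+\rho uu'.$$
By the inequalities of Jensen and Pinsker,
$$\ln\mathbf Ef^s\ge(s-1)\,\mathbf E[f\ln f]\ge(s-1)u^2/2.$$
Hence $\|f\|_s\ge e^{\rho u^2/2}$, and likewise for $g$. So $\|f\|_s\|g\|_s\ge e^{\rho uu'}\ge1+\rho uu'$, which proves (6) for one pair.

For several pairs, condition on the first and use induction. This bounds $\mathbf E[fg]$ by $\mathbf E\big[\|f(\xi_1,\cdot)\|_s\,\|g(\zeta_1,\cdot)\|_s\big]$, and the one-pair case gives (6).

The exponent dual to $s$ is $1/\rho$, so (6) implies $\|\mathbf E[g(\zeta)\mid\xi]\|_{1/\rho}\le\|g\|_s$. Let $g$ be the indicator of $A$. $\diamond$

**Proof of Lemma 7:** Choose two linearly independent interior points $\mathbf o,\mathbf o'$ of $\mathcal R$. Choose $\epsilon\in(0,1)$ so that the disks of radius $2\epsilon$ about them lie in $\mathcal R$, and $|\det(\mathbf u,\mathbf u')|\ge\epsilon$ for all $\mathbf u$ in the first disk and $\mathbf u'$ in the second. Put $\kappa=\epsilon^4$.

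For $i\ne j$, let $G_{ij}$ be the event
$$\left|\,\|\mathbf x_i^+-\mathbf x_j\|^2-\|\mathbf x_i^--\mathbf x_j\|^2\right|\ge2\kappa\eta.$$
It is determined by $(\mathbf C,t_j)$. With probability at least $\epsilon^4$, the points $\mathbf x_i$ and $\mathbf x_j$ lie within $\epsilon$ of $\mathbf o$ and $\mathbf o'$ respectively. Since $\eta\le\epsilon$, the two candidates for sensor $i$ are then the ends of an arc of angle $\eta$ inside the first disk. Along this arc, the angular derivative of $\|\mathbf u-\mathbf x_j\|^2$ has absolute value $2|\det(\mathbf u,\mathbf x_j)|\ge2\epsilon$, and hence constant sign. Thus $\Pr[G_{ij}]\ge\kappa$.

Suppose that $(t_i,t_j)$ were replaced by fair signs independent of $(\mathbf C,\Pi)$. On $G_{ij}$, at least one of the two values of $t_i$ makes $|\hat D_{ij}-D_{ij}|\ge\kappa\eta$. This inequality would then hold with probability at least $\kappa/2$. By Pinsker's inequality, its true probability is at least
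$$\kappa/2-\sqrt{I(t_i,t_j;\Pi\mid\mathbf C)/2}.$$

Apply Lemma 2, given $\mathbf C$, with $E$ a uniformly random pair. The average of $I(t_i,t_j;\Pi\mid\mathbf C)$ over pairs is at most $(2/n)\,I(\mathbf t;\Pi\mid\mathbf C)\le\kappa^2/8$. By concavity of the square root, the average of the true probabilities is at least $\kappa/4$. Therefore
$$\mathrm{err}\ge\frac{n(n-1)}{n^2}\cdot\frac\kappa4\cdot\kappa^2\eta^2\ge\frac{\kappa^3\eta^2}8.\qquad\diamond$$
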